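# The Largest Cover Time Speedup of the Negative Feedback Algorithm on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative feedback algorithm leaves each node along a least used edge and breaks ties uniformly at random. Fang, Samorodnitsky and Xu showed that it covers stars and balanced trees faster than the random walk by a logarithmic factor. We determine how large such a speedup can be. Among strongly connected directed graphs with at most $m$ edges, with each cover time taken from its worst starting node, the largest speedup is $\exp(\Theta(\sqrt m))$. In one direction, we construct $n$-node directed graphs that negative feedback covers in $O(n)$ expected steps, while the random walk needs $e^{\Omega(\sqrt n)}$ steps. In the other, we prove a lower bound on the negative feedback cover time of every strongly connected graph. We also give undirected graphs on which the speedup from a prescribed starting node is $\Omega(n^{3/2}/\sqrt{\log n})$.

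## 1 Introduction

Let $X_0,X_1,\ldots$ be the nodes visited by a traversal algorithm on a finite graph, and let
$$T_C=\min\{t:\ X_0,\ldots,X_t\text{ include every node}\}.$$
The expectation of $T_C$ is the *cover time*. Fang, Samorodnitsky and Xu (2023) compared the cover time of the random walk with that of the *negative feedback* algorithm, which always takes a least used outgoing edge. Their model allows directed edges, as in board games, although the special graphs they analyze are undirected. Their largest gains occur on stars and balanced trees and have order $\log n$, where $n$ is the number of nodes.

Related results concern the rotor-router walk, which serves the outgoing edges of each node in a fixed cyclic order. Friedrich and Sauerwald (2010) computed its worst-case cover time on many undirected families. Holroyd and Propp (2010) showed that its long-run hitting frequencies agree with those of the random walk. With random initial rotors, its range grows faster than that of the random walk on the infinite comb (Florescu, Levine and Peres, 2014) and more slowly on $\mathbb Z^2$ (Bou-Rabee and Peres, 2026). We know of no earlier result that determines how much cover time negative feedback can save.

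The question matters most on directed graphs, where the random walk can need exponential time. Negative feedback does no planning, and its edge frequencies converge to those of the random walk. One might therefore expect it to gain only a polynomial factor. We show that it can gain much more, and we find the limit.

Our main results are as follows.

**I.** We prove a lower bound for **every** strongly connected graph. Let $d_x$ be the out-degree of node $x$ and let $K=(3\sum_x\log d_x)^{1/2}$. Negative feedback reduces the expected number of excursions needed to reach a node by a factor of at most $(K+2)e^{2K+2}$. It reduces the worst-start cover time by at most $n^2$ times this factor. The elementary bound on the latter speedup is $n^2\prod_xd_x=n^2e^{K^2/3}$, so the exponent drops to the order of its square root.

**II.** We show that this order is attained. We construct directed **ladder graphs** with $O(n)$ edges that negative feedback covers in $O(n)$ expected steps, while the random walk needs $e^{\Omega(\sqrt n)}$. Both estimates hold from every starting node. A variant has out-degree at most two and is covered in $O(n\log n)$ steps. Together with I, this shows that the largest worst-start speedup with at most $m$ edges is $\exp(\Theta(\sqrt m))$.

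**III.** For **undirected** graphs with a prescribed starting node, we raise the known speedup from order $\log n$ to order $n^{3/2}/\sqrt{\log n}$. We do not claim that this order is optimal.

Section 2 defines the speedup and gives a two-node example. Sections 3 and 4 state the results on excursions and cover times. Section 5 treats rotor-router walks and reinforcement learning, and Section 6 concludes. All proofs are in the appendices.

## 2 Speedup Formulation

Let $G$ be a strongly connected directed graph with node set $V$, with $n\ge2$ nodes and $m$ edges. An undirected edge is a pair of opposite directed edges. Our general bounds allow loops and parallel edges, each with its own counter. Our examples have neither. Logarithms are natural unless a base is shown.

**Random walk algorithm** ($\pi_{rw}$). At node $x$, the agent chooses uniformly among the $d_x$ outgoing edges.

**Negative feedback algorithm** ($\pi_{neg}$). Each edge has a counter, initially zero, that records its traversals. At node $x$, the agent chooses uniformly among the outgoing edges with the smallest counter.

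For $A\subseteq V$, the policy $\pi_A$ uses negative feedback on $A$ and the random walk elsewhere. Thus $\pi_V=\pi_{neg}$, and $A=\{X_0\}$ gives the local algorithm of Fang et al. (2023). The *speedup* of $G$ is
$$R(G)=\frac{\max_i\mathbb E_{\pi_{rw}}[T_C\mid X_0=i]}{\max_i\mathbb E_{\pi_{neg}}[T_C\mid X_0=i]}.$$

The following example shows how balanced choices at single nodes can create a bias.

**A toy switch.** There are two nodes $a$ and $b$, with edges $a\to b$ and $b\to a$. Node $a$ also has an exit edge called *down*, and node $b$ has an exit edge called *up*. The agent enters at $a$ repeatedly, and the counters are kept between entries.

**Proposition 2.1.** *Under the random walk, each entry ends with an up exit with probability $1/3$. Under negative feedback, the following hold.*

1. *A stay in the switch, begun at either node, lasts at most five steps.*
2. *The number of up exits in the first $t$ entries is within $2/3$ of $t/3$.*
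3. *Both nodes are visited during the first two entries, and the number of up exits in these entries is Bernoulli$(3/4)$.*

The mean fraction of up exits is therefore $3/8$ over the first two entries and $1/3$ in the long run. Section 4 amplifies this difference.

## 3 Limit of the Excursion Improvement

Let $X_0=i$. The returns to $i$ divide the trajectory into excursions. For $j\ne i$, let $T_j$ be the first time at $j$, and let $N_j\ge1$ be the index of the excursion containing that time. Fang et al. (2023, Theorem 3.1) proved that feedback at $i$ alone never increases $\mathbb E[N_j]$. The next theorem limits the decrease that feedback at any set of nodes can produce.

**Theorem 3.1.** *Let $G$ be strongly connected, let $A\subseteq V$, and put $K=(3\sum_{x\in A}\log d_x)^{1/2}$. For all nodes $i\neq j$,*
$$\mathbb E_{\pi_A}[N_j\mid X_0=i]\ \ge\ \frac{\mathbb E_{\pi_{rw}}[N_j\mid X_0=i]}{(K+2)\,e^{2K+2}}.$$
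*The same bound holds if the edges leaving nodes outside $A$ have arbitrary fixed positive transition probabilities, used by both policies.*

**Remark 3.1.** The proof starts from the harmonic function identity of Holroyd and Propp (2010). Bounding its terms one at a time gives an additive error too large to exclude a hit in the very first excursion. We instead estimate the Laplace transform of the number of hits. The main point is that each node causes a significant loss only on a limited range of scales of the Laplace parameter. Some scale therefore has small total loss, and this produces the square root.

## 4 Limit of the Cover Time Improvement

Theorem 3.1 gives the following general bound.

**Theorem 4.1.** *Every strongly connected graph satisfies*
$$R(G)\le n^2(K+2)\,e^{2K+2},\qquad K=\Big(3\sum_{x\in V}\log d_x\Big)^{1/2}.$$

We now describe graphs that attain the order of this exponent.

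**Ladder Graph.** Fix an integer $H\ge1$, and let $s$ be the power of two with $256H\le s<512H$. The graph has levels $0,\ldots,H$. Level $k$ contains a hub $u_k$ and $s$ branches. With the conventions $u_{-1}=u_0$ and $u_{H+1}=u_H$, the branches are as follows.

- There are $7s/32$ *plain* branches. Each is one node, its entrance, with a single up edge to $u_{k+1}$.
- There are $25s/32$ switches. Each has entrance $a$, a down edge from $a$ to $u_{k-1}$, and an up edge from $b$ to $u_{k+1}$.

In the *wide ladder*, $u_k$ has an edge to each entrance of its level. In the *binary ladder*, $u_k$ is the root of a complete binary tree, directed away from the root, whose leaves are these entrances. Both graphs are strongly connected and have $\Theta(H^2)$ nodes and edges. The binary ladder has out-degree at most two.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every $H\ge1$ and every starting node,*
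$$\mathbb E_{\pi_{neg}}[T_C]\le\begin{cases}Cn&\text{on the wide ladder},\\ Cn\log n&\text{on the binary ladder}.\end{cases}$$
*On both ladders, from every starting node,*
$$\mathbb E_{\pi_{rw}}[T_C]\ge\tfrac12\,(25/23)^{H-1}.$$

The random walk exits a level upward with probability $23/48<1/2$. Under negative feedback, the first $2s$ passages through a level have mean upward fraction $131/256>1/2$, and these passages also cover the level. With $s$ of order $H$, this early bias is reliable enough to bound the expected cover time.

**Corollary 4.3.** *Over strongly connected graphs with at most $m$ edges, the maximum of $R(G)$ is $\exp(\Theta(\sqrt m))$ as $m\to\infty$. Over strongly connected graphs with at most $n$ nodes, as $n\to\infty$, it is*

- *$\exp(\Theta(\sqrt n))$ if the out-degrees are at most a fixed $\Delta\ge2$;*
- *between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt{n\log n}))$ if the only restriction is that there are no parallel edges.*

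The random walk covers every connected simple undirected graph in polynomial time, so directed edges are needed for such a gap. From a prescribed starting node, however, the undirected gain can still be far more than logarithmic.

**Lollipop Graph.** Let $q\ge3$ and $L=\lceil\sqrt{q\log q}\,\rceil$. Take the undirected path on $\{-L,\ldots,4L\}$ and identify node $4L$ with one node of a clique of size $q$. The graph has $n=q+5L$ nodes.

**Theorem 4.4.** *On this undirected graph, as $q\to\infty$,*
$$\mathbb E_{\pi_{neg}}[T_C\mid X_0=0]=O(n\log n),\qquad \mathbb E_{\pi_{rw}}[T_C\mid X_0=0]=\Omega\big(n^{5/2}\sqrt{\log n}\big).$$

## 5 Connections and Discussions

### 5.1 Connection with Rotor-Router Walks

Suppose each node independently draws one uniform ordering of its outgoing edges and repeats it forever. This is the rotor-router walk with uniformly random cyclic orders and initial rotors. For out-degree at most two, it is the uniform rotor walk of Florescu et al. (2014).

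**Proposition 5.1.** *On a strongly connected graph with a given starting node, each of $T_j$, $N_j$ and $T_C$ has the same law for this walk as for negative feedback.*

Our results for $\pi_{neg}$ therefore hold for this rotor-router walk as well.

### 5.2 Connection with UCB and $\epsilon$-Greedy Methods

Fang et al. (2023) observe that the UCB rule selects a least tried action while all reward estimates are zero. With uniform tie-breaking, $\epsilon$-greedy is a random walk during the same period. Start both methods at $u_0$ in the binary ladder, and place the only reward at $u_H$. By Theorem 4.2 and its proof, UCB finds the reward in $O(n\log n)$ expected steps, while $\epsilon$-greedy needs $e^{\Omega(\sqrt n)}$. This separation uses at most two actions per state and no propagation of bonuses between states.

### 5.3 Random Transitions

The limit on the speedup does not require deterministic actions.

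**Corollary 5.2.** *Consider a Markov decision process with $n$ states and at most $\Delta$ actions per state, irreducible under uniform action choice. Choosing uniformly among the least tried actions at the current state reduces the worst-start expected time to visit all states, relative to uniform action choice, by a factor of at most $n^2(K+2)e^{2K+2}$, where $K=\sqrt{3n\log\Delta}$.*

## 6 Conclusion

On strongly connected directed graphs, the largest worst-start speedup of negative feedback is $\exp(\Theta(\sqrt m))$. It is attained, up to the constant in the exponent, by graphs that the algorithm covers in linear time. We have not optimized the constants, and our estimates give a separation only for large ladders. Two questions remain open here. The first is whether the factor $\sqrt{\log n}$ in the last case of Corollary 4.3 can be removed. The second is whether the worst-start speedup on undirected graphs can exceed order $\log n$.

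# Appendices

## A Stacks and Proof of the Result in Section 2

A *stack* at $x$ is an infinite sequence of outgoing edges of $x$ in which every such edge appears infinitely often. The $r$th departure from $x$ uses the $r$th entry. The random walk corresponds to independent entries. Under negative feedback, the next edge is uniform among those not yet used in the current round. It therefore corresponds to stacks made of independent *blocks*, each a uniform ordering of the outgoing edges.

Consider a finite graph with a set of sinks, in which every node has a path to a sink. Place $\sigma_x$ tokens at each non-sink $x$. Move the tokens one after another, using the stacks, until each reaches a sink. Every token stops, since otherwise the nodes it visits infinitely often would form a set with no sink and no edge leaving it.

A *record* at $x$ is either empty or a pair $(c,e)$. Here $c$ assigns a nonnegative integer to each outgoing edge, and $e$ is an edge with $c_e\ge1$. Its *length* is $|c|=\sum_fc_f$. A stack *matches* $(c,e)$ if its first $|c|$ entries have counts $c$ and the last of them is $e$. The empty record has zero counts and is matched by every stack.

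A family of records, one for each non-sink, with lengths $\nu_x$, is *balanced* if
$$\nu_x=\sigma_x+\sum_{f\text{ entering }x}c_f\qquad\text{for every non-sink }x.$$
It is *admissible* if, in addition, its last edges contain no directed cycle. Neither property depends on the stacks.

The next lemma is a version with sinks of the abelian property of Diaconis and Fulton (1991) and of Theorem 1 of Friedrich and Levine (2010). We include the proof for completeness.

**Lemma A.1.** *Any collection of stacks matches exactly one admissible family. This family gives the edge counts and last exits of the run, whatever the order of the tokens. Every matched balanced family has the same total count into each sink as the run.*

*Proof.* The family of the run is balanced. If the last exit from $x$ leads to a non-sink $y$, then the last exit from $y$ occurs later. So the family is admissible. Let $\nu^*$ be its lengths, and let $\nu$ be the lengths of any matched balanced family.

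Suppose the run exceeds $\nu$, and consider the first moment at which some $x$ is about to make departure number $\nu_x+1$. Every entry used so far is counted by the balanced family. Hence $x$ has received at most $\nu_x$ tokens, including its initial ones, which is a contradiction. Thus $\nu^*\le\nu$.

Call the entries in positions $\nu_x^*+1,\ldots,\nu_x$ *surplus*. Summing the balance equations shows that both families have total count $\sum_x\sigma_x$ into the sinks. So no surplus entry leads to a sink, which proves the last claim.

Subtracting the balance equations shows that exactly $\nu_x-\nu_x^*$ surplus entries lead to $x$. Every surplus entry therefore leads into the set $\{x:\nu_x>\nu_x^*\}$. If this set is nonempty, the last edges of its nodes contain a cycle. This proves uniqueness, and hence independence of the order. ∎

Suppose the stacks are independent, and let $Q_x(\rho_x)$ be the probability that the stack at $x$ matches the record $\rho_x$. By Lemma A.1, an admissible family $\rho$ is the family of the run with probability $\prod_xQ_x(\rho_x)$. In particular,
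$$\sum_{\rho\text{ admissible}}\ \prod_xQ_x(\rho_x)=1.\tag{1}$$

**Proof of Proposition 2.1.** The random walk probability $z$ of an up exit satisfies $z=\frac14+\frac z4$, so $z=1/3$.

Under negative feedback, a node of out-degree two never uses one edge three times in a row. The agent therefore exits no later than its third departure from the node where the stay began. This proves 1.

After $t$ entries, let $U,D,F,B$ count the uses of up, down, $a\to b$ and $b\to a$. Then $F=U+B$, $|D-F|\le1$ and $|B-U|\le1$. Hence $|t-3U|=|D-2U|\le2$, which proves 2.

The first two entries use the whole first block at $a$. So they visit $b$ and include a down exit. If the first stack entry at $b$ is up, there is an up exit. Otherwise $a$ makes a third departure, which is down or $a\to b$ with equal probability. In the first case both exits are down. In the second, $b$ uses its second stack entry, which is up. The probability of an up exit is thus $\frac12+\frac14$, which proves 3. ∎

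## B Proof of the Result in Section 3

We first construct a tilted law on blocks. For a law $Q$ on orderings of a finite set and for $e\in S$, let $Q(S,e)$ be the probability that the first $|S|$ elements form the set $S$ and the last of them is $e$.

**Lemma B.1.** *Let $\theta_1,\ldots,\theta_d$ be real numbers with sum zero, and let $P$ be the uniform law on orderings of $\{1,\ldots,d\}$. There is a law $Q$ such that, whenever $e\in S$ and $|S|=r$,*
$$Q(S,e)\le P(S,e)\,\exp\Big(-\sum_{f\in S}\theta_f\Big)\,\min\Big\{\exp\big(\max_f\theta_f\big),\ \frac d{\max(d-r,1)}\Big\}.$$

*Proof.* Put $w_f=\exp(-\theta_f)$. Order the elements by independent times $\tau_f>0$ with $\mathbb P(\tau_f\le t)=w_ft/(1+w_ft)$. Conditioning on $\tau_e$ gives
$$Q(S,e)=\Big(\prod_{f\in S}w_f\Big)\int_0^\infty\frac{t^{r-1}\,dt}{(1+w_et)\prod_{f=1}^d(1+w_ft)}.$$
The function $\theta\mapsto\log(1+t\exp(-\theta))$ is convex, so $\prod_f(1+w_ft)\ge(1+t)^d$. Since $\max_f\theta_f\ge0$, we also have $1+w_et\ge\exp(-\max_f\theta_f)(1+t)$. The first bound now follows from
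$$\int_0^\infty\frac{t^{r-1}\,dt}{(1+t)^{d+1}}=\frac{(r-1)!\,(d-r)!}{d!}=P(S,e).$$
For $r<d$, the second bound follows from $1+w_et\ge1$ and
$$\int_0^\infty\frac{t^{r-1}\,dt}{(1+t)^d}=\frac d{d-r}\,P(S,e).$$
For $r=d$, it says only that $Q(S,e)\le1$. ∎

**Proof of Theorem 3.1.** If $K=0$, the two policies coincide, so assume $K>0$.

*Step 1: counting hits.* Make $j$ a sink, and redirect all edges entering $i$ to a new sink $i'$. Start $k\ge0$ tokens at $i$ and use the stacks of $\pi_A$. Let $\Phi$ be the number of tokens that end at $j$. Until $j$ is first hit, the tokens trace the excursions of the agent. Hence
$$\mathbb P_{\pi_A}(N_j>k)=\mathbb P(\Phi=0).$$

Let $g(x)$ be the probability that the random walk from $x$ in this modified graph ends at $j$. Put $p=g(i)>0$. Random walk excursions are independent and identically distributed, so $\mathbb E_{\pi_{rw}}[N_j]=1/p$.

For an edge $f$ from $x$ to $y$, put $\nabla_f=g(y)-g(x)$. At each non-sink $x$, these numbers have mean zero under the random walk transition probabilities. Let $\delta_x\ge0$ be the largest of them. For a record $\rho_x$ with counts $c$, put $\xi(\rho_x)=\sum_fc_f\nabla_f$. Summing the increments of $g$ along all token paths gives
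$$\Phi=kp+\sum_x\xi(\rho_x),\tag{2}$$
where $\rho$ is the family of the run. This identity holds for any stacks.

Fix $\lambda>0$. Call a non-sink $x\in A$ *heavy* if $d_x\ge2$ and $\lambda\delta_x\ge3\log d_x$. Call the other non-sinks of $A$ *light*. In Steps 2 and 3 we prove
$$\mathbb E\,e^{-\lambda\Phi}\ge\exp\big(-\lambda kp-B(\lambda)\big),\qquad B(\lambda)=\sum_{x\text{ light}}\lambda\delta_x.\tag{3}$$

*Step 2: postponing one edge at each heavy node.* At a heavy node $x$, fix an edge $e_x$ with $\nabla_{e_x}=\delta_x$. Move it to the end of every block, keeping the order of the other edges. Leave the stacks of all other nodes unchanged. Let $P'_x$ be the matching probabilities of the modified stacks. Let $\rho'$ and $\Phi'$ be the family and the number of hits of the modified run.

For a record at a heavy node whose length is congruent to $r\in\{0,\ldots,d_x-1\}$ modulo $d_x$, put $\alpha_x(\rho_x)=1-r/d_x$. At all other nodes put $\alpha_x=1$.

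Condition on the modified stacks. The original positions of the edges $e_x$ within their blocks are independent and uniform. At a heavy node $x$, the modified run uses some complete blocks and $r<d_x$ further entries. With conditional probability $\alpha_x(\rho'_x)$, the edge $e_x$ was not among the first $r$ entries of the corresponding original block. In that case, the original prefix of the same length has the same counts as $\rho'_x$.

If this happens at every heavy node, the original stacks match a balanced family with the counts of $\rho'$. Lemma A.1 then gives $\Phi=\Phi'$. Using (2) for the modified run, we obtain
$$\mathbb E\,e^{-\lambda\Phi}\ge\mathbb E\Big[e^{-\lambda\Phi'}\prod_x\alpha_x(\rho'_x)\Big]=e^{-\lambda kp}\sum_{\rho\text{ admissible}}\ \prod_xP'_x(\rho_x)\,\alpha_x(\rho_x)\,e^{-\lambda\xi(\rho_x)}.\tag{4}$$

*Step 3: a change of measure.* For every non-sink $x$, we construct a stack law $Q_x$ such that all records satisfy
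$$Q_x(\rho_x)\le P'_x(\rho_x)\,\alpha_x(\rho_x)\,e^{-\lambda\xi(\rho_x)}\times\begin{cases}e^{\lambda\delta_x}&\text{if }x\text{ is light},\\1&\text{otherwise}.\end{cases}\tag{5}$$
Then (3) follows from (4), (5) and (1). The empty record always satisfies (5). For the other records there are three cases.

(a) *The node $x$ is outside $A$.* Let $p_f$ be its transition probabilities. Under $Q_x$, take independent entries with probabilities $p_fe^{-\lambda\nabla_f}/M$, where $M=\sum_fp_fe^{-\lambda\nabla_f}$. Jensen's inequality gives $M\ge1$. A record of length $\nu$ has $Q_x(\rho_x)=P'_x(\rho_x)e^{-\lambda\xi(\rho_x)}M^{-\nu}$, which gives (5).

In the remaining cases, $Q_x$ consists of independent blocks. A record of positive probability then consists of complete blocks, followed by an initial set $S$ of one block with a specified last edge $e$. Write $d=d_x$ and $r=|S|\in\{1,\ldots,d\}$. The matching probability is that of $(S,e)$ in a single block. Complete blocks contribute zero to $\xi$, so $\xi(\rho_x)=\sum_{f\in S}\nabla_f$.

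(b) *The node $x$ is light.* Use the block law of Lemma B.1 with $\theta_f=\lambda\nabla_f$. The first bound of the lemma is (5).

(c) *The node $x$ is heavy.* Put $e_x$ last in every block. Order the other $d-1$ edges by Lemma B.1 with
$$\theta_f=\lambda\Big(\nabla_f+\frac{\delta_x}{d-1}\Big).$$
These numbers sum to zero. If $r=d$, a record of positive probability has last edge $e_x$, and both sides of (5) equal one. If $r\le d-1$, the second bound of the lemma gives
$$Q_x(\rho_x)\le P'_x(\rho_x)\,e^{-\lambda\xi(\rho_x)}\exp\Big(-\frac{r\lambda\delta_x}{d-1}\Big)\frac{d-1}{\max(d-1-r,1)}.$$
The last fraction is at most $(d/(d-r))^2$. This is clear for $r=d-1$. For smaller $r$, it holds because $(t-1)/t^2$ decreases on $[2,\infty)$.

Next, $r\mapsto\log(d/(d-r))$ is convex on $[0,d-1]$, with end values $0$ and $\log d$. Since $x$ is heavy,
$$3\log\frac d{d-r}\le\frac{3r\log d}{d-1}\le\frac{r\lambda\delta_x}{d-1}.$$
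The product of the last two factors in the bound on $Q_x(\rho_x)$ is therefore at most $(d-r)/d=\alpha_x(\rho_x)$. This proves (5), and hence (3).

*Step 4: choosing the scale.* Since $\Phi$ is a nonnegative integer, (3) gives, for every $\lambda>0$ and $k\ge0$,
$$\mathbb P_{\pi_A}(N_j>k)\ge\exp\big(-\lambda kp-B(\lambda)\big)-e^{-\lambda}.\tag{6}$$
The numbers $\delta_x$ depend on neither $\lambda$ nor $k$. A node with $\delta_x=0$, in particular one of out-degree one, contributes nothing to $B(\lambda)$. Any other non-sink of $A$ contributes only when $\lambda<3(\log d_x)/\delta_x$. Thus
$$\int_0^\infty B(\lambda)\,\frac{d\lambda}\lambda\le\sum_{x\in A}3\log d_x=K^2.$$
The interval $[K+2,(K+2)e^K]$ has measure $K$ under $d\lambda/\lambda$. It therefore contains a point $\lambda$ with $B(\lambda)\le K$. Fix this $\lambda$ and take $k=\lfloor1/(\lambda p)\rfloor$. By (6),
$$\mathbb P_{\pi_A}(N_j>k)\ge e^{-K-1}-e^{-K-2}\ge e^{-K-2}.$$
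Consequently,
$$\mathbb E_{\pi_A}[N_j]\ge(k+1)e^{-K-2}\ge\frac{e^{-K-2}}{\lambda p}\ge\frac1{(K+2)e^{2K+2}}\cdot\frac1p.\qquad∎$$

## C Proofs of the Results in Section 4

**Proof of Theorem 4.1.** Choose a node $i$ whose stationary probability under the random walk is at least $1/n$. An excursion from $i$ has mean length at most $n$. By Wald's identity, the expected time to go from $i$ to $j$ and back is at most $n\,\mathbb E_{\pi_{rw}}[N_j\mid X_0=i]$.

From any starting node, the graph is covered once the walk has reached $i$ and then completed a round trip to each other node in turn. Each of these $n$ stages has mean at most the largest expected round-trip time from $i$. Hence
$$\max_x\mathbb E_{\pi_{rw}}[T_C\mid X_0=x]\le n^2\max_{j\ne i}\mathbb E_{\pi_{rw}}[N_j\mid X_0=i].$$
Now apply Theorem 3.1 with $A=V$, and use $N_j\le T_j\le T_C$ under $\pi_{neg}$. ∎

**Proof of Theorem 4.2.** A *passage* through level $k$ begins at $u_k$ and ends at the next arrival at a hub. Put $\ell=1$ for the wide ladder and $\ell=\log_2s$ for the binary ladder. Under negative feedback, a passage lasts at most $\ell+5$ steps by Proposition 2.1. The same bound holds for the initial segment before the first visit to a hub.

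*Step 1: one level in isolation.* Let the up and down edges of level $k$ lead to two sinks, and send $t$ tokens from $u_k$ using the stacks of that level. Let $U_k(t)$ and $D_k(t)=t-U_k(t)$ count the up and down exits. Both functions are nondecreasing.

Each branch receives $\lfloor t/s\rfloor$ or $\lceil t/s\rceil$ tokens. In the binary tree this follows by induction on the depth, since each node splits its tokens as evenly as possible. Thus a plain branch contributes within $1$ of $t/s$ up exits. By Proposition 2.1, a switch contributes within $\frac23+\frac13=1$ of $t/(3s)$. Since $\frac7{32}+\frac13\cdot\frac{25}{32}=\frac{23}{48}$, we always have
$$\Big|U_k(t)-\frac{23}{48}t\Big|\le s,\qquad\Big|D_k(t)-\frac{25}{48}t\Big|\le s.\tag{7}$$

When $t=2s$, every branch receives exactly two tokens, so the whole level is visited. Different switches have independent stacks. Hence $U_k(2s)$ has the law of
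$$\frac{7s}{16}+\operatorname{Bin}\Big(\frac{25s}{32},\frac34\Big),$$
whose mean is $131s/128$. Let $\mathcal E$ be the event that $U_k(2s)\ge s+2$ for every $k$. Since $s\ge256$, the mean exceeds $s+2$ by at least $s/64$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le(H+1)e^{-s/2048}\le(H+1)e^{-H/8}.\tag{8}$$

*Step 2: adjacent levels.* Consider a time at which the agent is at a hub. Let $t_k$ be the number of completed passages through level $k$. If the agent started at a hub, level $k$ has made exactly $U_k(t_k)$ up exits and $D_k(t_k)$ down exits.

Otherwise, the initial segment acts as one extra token in its level. By Lemma A.1, we may move this token last without changing the counts. It then adds one exit in total and removes no visits. In either case, level $k$ is covered if $t_k\ge2s$.

The cut between levels $k$ and $k+1$ is crossed only by the up edges of level $k$ and the down edges of level $k+1$. The crossings alternate in direction. Allowing for the extra token,
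$$|U_k(t_k)-D_{k+1}(t_{k+1})|\le2\qquad(0\le k<H).\tag{9}$$
Put $\beta=23/25$. By (7) and (9), $|t_{k+1}-\beta t_k|\le\frac{48}{25}(2s+2)\le4s$. Summing a geometric series gives
$$|t_k-\beta^kt_0|\le50s\qquad(0\le k\le H).\tag{10}$$
The elapsed time is therefore at most
$$(\ell+5)\big(1+13t_0+50s(H+1)\big).\tag{11}$$
In particular, $t_0$ eventually takes every positive integer value.

*Step 3: the negative feedback cover time.* Suppose $\mathcal E$ holds and $t_k\ge2s$ for some $k<H$. By (9),
$$D_{k+1}(t_{k+1})\ge U_k(2s)-2\ge s>D_{k+1}(2s),$$
so $t_{k+1}>2s$. By induction, on $\mathcal E$ the graph is covered once $t_0=2s$.

For all stacks, (10) shows that the graph is covered once $t_0=\lceil52s\beta^{-H}\rceil$. Combining this with (8) and (11), we find an absolute constant $C'$ such that
$$\mathbb E_{\pi_{neg}}[T_C]\le C'\ell s(H+1)\big(1+e^{-H/8}\beta^{-H}\big).$$
Since $\log(25/23)\le2/23<1/8$, the right side is $O(\ell sH)=O(\ell n)$. This proves both upper bounds.

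*Step 4: the random walk cover time.* Each passage of the random walk ends upward with probability $23/48$, independently of the past. Put $\gamma=25/23$. By the gambler's ruin formula, the probability of reaching $u_H$ before $u_0$ from $u_k$ is $(\gamma^k-1)/(\gamma^H-1)$. Counting attempts from $u_1$ shows that the expected time from $u_0$ to $u_H$ is at least $(\gamma^H-1)/(\gamma-1)\ge\gamma^{H-1}$.

After each departure from $u_H$, the walk reaches $u_0$ before returning to $u_H$ with probability at least $\frac{25}{48}(1-\gamma^{-1})=\frac1{24}$. From any starting node, the expected number of passages through level $H$ before the first visit to $u_0$ is thus at most $24$.

Covering level $H$ requires at least $s-1\ge255$ passages, because each passage and the initial segment meet at most one branch. By Markov's inequality, with probability at least $1/2$ level $H$ is not yet covered when $u_0$ is first visited. The walk must then travel from $u_0$ to $u_H$. The strong Markov property gives $\mathbb E_{\pi_{rw}}[T_C]\ge\gamma^{H-1}/2$. ∎

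**Proof of Corollary 4.3.** For the upper bounds, apply Theorem 4.1. In the three cases, $\sum_x\log d_x$ is at most $m$, $n\log\Delta$ and $n\log n$, respectively, and always $n\le m$. For the lower bounds, take the largest binary ladder within the size limit. Its height $H$ has the order of the square root of that limit, and Theorem 4.2 gives $\log R(G)\ge H\log(25/23)-O(\log H)$. ∎

**Proof of Theorem 4.4.** We first consider negative feedback. Let $f_r$ count the traversals of $r\to r+1$ up to time $T_{4L}$, so that $f_{4L-1}=1$. For $1\le r<4L$, the last departure from $r$ is its $f_r$th forward move. Node $r$ has therefore made $f_r-1+I_r$ backward moves, where $I_r$ indicates that the backward edge comes first in block number $f_r$. Hence $f_{r-1}=f_r+I_r$.

The index $f_r$ is determined by the stacks to the right of $r$. So the $I_r$ are independent fair bits, and $f_0$ has the law of $1+\operatorname{Bin}(4L-1,1/2)$.

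The same recursion shows that $0\to-1$ is used at most $L$ times up to time $T_{-L}$. If $T_{4L}<T_{-L}$, it has been used at most $L-1$ times at time $T_{4L}$, which forces $f_0\le L$. By Hoeffding's inequality,
$$\mathbb P_{\pi_{neg}}(T_{4L}<T_{-L})\le e^{-L/2}.\tag{12}$$

At all times, the counters of the two directions of a path edge differ by at most one. So do the counters of two edges leaving the same node. Any two counters on the path therefore differ by $O(L)$.

Let $\tau$ be the time at which the clique is covered. A complete block at $4L$ covers the clique, so the edge $4L\to4L-1$ is used at most once up to time $\tau$. The path thus accounts for $O(L^2)$ steps up to that time.

For the steps in the clique, we use the clique argument of Fang et al. (2023). When $r$ clique nodes are unvisited, the edges into them have counter zero. Each departure from a clique node then finds a new one with probability at least $r/q$. Hence $\mathbb E[\tau]=O(L^2+q\log q)$.

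Up to time $T_{-L}$, all path counters are $O(L)$, so node $4L$ is visited $O(Lq)$ times. Every other clique node sends the agent to $4L$ once in each block of $q-1$ departures. Thus $T_{-L}=O(L^2+Lq^2)$ for all stacks. Since $T_C=\max(\tau,T_{-L})$ and $\tau\ge T_{4L}$, inequality (12) gives
$$\mathbb E_{\pi_{neg}}[T_C]\le\mathbb E[\tau]+e^{-L/2}\,O(L^2+Lq^2)=O(q\log q).$$

The random walk reaches $4L$ before $-L$ with probability $1/5$. It must then cross all $5L$ path edges leftward. The expected time to cross a bridge from its endpoint is $2M+1$, where $M$ is the number of undirected edges on the starting side. Here $M\ge\binom q2$ for every path edge. Therefore $\mathbb E_{\pi_{rw}}[T_C]\ge Lq(q-1)$. Since $n\sim q$, the theorem follows. ∎

## D Proofs of the Results in Section 5

**Proof of Proposition 5.1.** In both models, the event that a stack matches a given record depends on at most one block, and that block is a uniform ordering. The matching probabilities therefore agree. Start one token at $i$ and make $j$ the only sink. By Lemma A.1, the family of the run has the same law in both models.

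The sum of its lengths is $T_j$, and its length at $i$ is $N_j$. Moreover, $T_C=T_j$ exactly when none of its records is empty. Summing over $j\ne i$ gives the claim for $T_C$. ∎

**Proof of Corollary 5.2.** Insert a node for every state-action pair. Give each state one edge to each of its pairs, and let each pair move to the next state with the transition probabilities of the process. Let $A$ be the set of states. The inserted nodes do not change excursion counts between states, and $\sum_{x\in A}\log d_x\le n\log\Delta$. Theorem 3.1 thus applies with the stated $K$. The proof of Theorem 4.1, applied to the chain on the $n$ states, completes the argument. ∎
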